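# Almost everywhere cubic convergence of the optimal quotient iteration for normal eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For a normal eigenvalue problem $Mx=\lambda Nx$, the optimal quotient iteration of Huhtanen and Kotila is known to converge cubically near an eigenvector of a simple, finite and nonzero eigenvalue. This local result is made global. Exact arithmetic is assumed, and the spectrum must not be contained in $\{0,\infty\}$ or in a pair $\{\nu,-\nu\}$. The iteration is then shown to converge to an eigenpair from almost every complex starting vector, ultimately cubically and with an explicit constant. Multiple, zero and infinite eigenvalues may be present. For a random start $q$, the probability of slow convergence is bounded in terms of the angle between $Mq$ and $Nq$, without reference to the eigenvalue gaps. The exponential rate in this bound is best possible. The proof rests on showing that the iteration is injective and expands volume in suitable logarithmic coordinates. For diagonalizable problems with $M$ and $N$ invertible, under the same spectral restriction, normality is necessary for cubic convergence at all eigenvectors.

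**Keywords** Generalized eigenvalue problem · Optimal quotient · Cayley transformation · Global convergence · Cubic convergence · Random starting vector

**Mathematics Subject Classification (2000)** 65F15, 15A22

## 1 Introduction

Let $M,N\in\mathbb C^{n\times n}$, with $n\ge2$, be such that the eigenvalue problem

$$Mx=\lambda Nx \tag{1.1}$$

is nonsingular, i.e., $\det(M-\lambda N)$ does not vanish identically. Call $q\in\mathbb C^n$ admissible if $q^*N^*Mq\ne0$. With such a vector Huhtanen and Kotila [6] associate the optimal quotient

$$l(q)=\frac{q^*N^*Mq}{|q^*N^*Mq|}\,\frac{\|Mq\|}{\|Nq\|}.$$

Up to normalization, their optimal quotient iteration [6, Algorithm 1] reads¹

$$q_{k+1}=(M-l_kN)^{-1}(M+l_kN)q_k,\qquad l_k=l(q_k). \tag{1.2}$$

Its progress can be measured by the angle $\theta(q)\in[0,\pi/2)$ between $Mq$ and $Nq$. We set

$$\cos\theta(q)=\frac{|q^*N^*Mq|}{\|Mq\|\|Nq\|},\qquad \tau(q)=\tan\frac{\theta(q)}2,$$

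and write $\theta_k$ and $\tau_k$ for the values at $q_k$.

The problem (1.1) is called normal if $UMY^{-1}$ and $UNY^{-1}$ are diagonal for some unitary $U$ and invertible $Y$. For such problems, [6, Theorem 3.1] states that one step turns an error $\varepsilon$ in the eigenvector of a simple eigenvalue $\lambda\notin\{0,\infty\}$ into an error $O(\varepsilon^3)$. For later work on Hermitian problems, see [7, 9]. For shifts, other inner products and the generation of good starting vectors, see [8]. We are not aware of a convergence theorem for (1.2) which does not require a good starting vector.

This paper provides one. Suppose that the problem is normal and that its spectrum is not contained in $\{0,\infty\}$ or in a pair $\{\nu,-\nu\}$.² Then (1.2) converges to an eigenpair from almost every $q_0\in\mathbb C^n$; see Theorem 4.2. If $\lambda$ is the limiting eigenvalue and $\lambda_j$ runs over the spectrum, then

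$$\limsup_{k\to\infty}\frac{\tau_{k+1}}{\tau_k^3}\le\max_{\lambda_j\neq\lambda}\left|\frac{\lambda_j+\lambda}{\lambda_j-\lambda}\right|^2 .$$

When a single eigenvalue attains the maximum, the ratio converges to the right-hand side for almost every such start.

The result is quantitative. If $q_0$ is uniformly distributed on the unit sphere and $\kappa=\|Y\|\|Y^{-1}\|$, then for $\omega,\varepsilon\in(0,1]$ and $k\ge1$

$$\mathbb P\big(\cos\theta_0\ge\omega\ \text{ and }\ \tau_k\ge\varepsilon\big)\le\Big(32\,n\kappa^2k^2\log\frac{2n}{\varepsilon}\Big)^n(1+2\omega)^{-k}. \tag{1.3}$$

No eigenvalue gap appears here. The base $1+2\omega$ cannot be increased for any $\omega\in(0,1)$; see Example 5.1.

The closest earlier global results concern the Rayleigh quotient iteration. Parlett and Kahan [12] for Hermitian matrices, and Parlett [10] for normal ones, showed that its residuals decrease and that it either converges or settles into an unstable regime. Proposition 2.2 and Theorem 3.2 below are modelled on their work. For convergence from almost every start with symmetric matrices, see Batterson and Smillie [3]. For failure on open sets with nonsymmetric matrices, see [4]. Viewing a vector iteration as a transformation of spectral weights goes back at least to Akaike [1]. See also [2], where spectral measures yield gap-free rates for the QR algorithm with specially designed shifts.

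Here the iteration is left unmodified, and its instability is quantified by a volume argument. We show that (1.2) acts injectively on the logarithms of the spectral weights, with Jacobian determinant at least $1+2\cos\theta$. Slowly converging orbits, on the other hand, are essentially confined to a region whose volume grows only polynomially with $k$.

Section 2 derives an identity for angles and the monotonicity of the iteration. Section 3 treats cubic convergence, the behaviour from an arbitrary admissible start, and the necessity of normality. Section 4 contains the volume argument and the main theorem. Section 5 is concerned with sharpness.

¹ The right-hand side $z$ of the linear system in [6, Algorithm 1] is a multiple of $\frac{|l|}{l}\frac{Mq}{\|Mq\|}+\frac{Nq}{\|Nq\|}=\frac{(M+lN)q}{l\|Nq\|}$. The Cayley form is noted in [6, (3.2)] for a preconditioned variant.

² In the excluded cases there is nothing to iterate; see Section 2.2.

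## 2 Optimal quotients and angles

All computations are assumed to be exact. If some $l_k$ is an eigenvalue, the iteration is said to terminate. Since $l$, $\theta$ and $\tau$ depend only on the line spanned by $q$, convergence of vectors is understood up to scalar factors.

### 2.1 An identity for the optimal quotient

For $\lambda\in\mathbb C\cup\{\infty\}$ and $\mu\in\mathbb C\setminus\{0\}$, set

$$c(\lambda,\mu)=\frac{\lambda-\mu}{\lambda+\mu},\qquad d(\lambda,\mu)=2\arctan|c(\lambda,\mu)|\in[0,\pi],$$

with $c(\infty,\mu)=1$ and $c(-\mu,\mu)=\infty$. Then $d(0,\mu)=d(\infty,\mu)=\pi/2$, and for finite $\lambda$

$$\cos d(\lambda,\mu)=\frac{2\operatorname{Re}(\bar\lambda\mu)}{|\lambda|^2+|\mu|^2}. \tag{2.1}$$

The triangle inequality $d(\lambda,\nu)\le d(\lambda,\mu)+d(\mu,\nu)$ holds. Indeed, when its right-hand side is less than $\pi$, it follows from

$$c(\lambda,\nu)=\frac{c(\lambda,\mu)+c(\mu,\nu)}{1+c(\lambda,\mu)c(\mu,\nu)}$$

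and the addition formula for the tangent.

**Proposition 2.1** *Let $q$ be admissible and $\mu=le^{\xi+i\phi}$, where $l=l(q)$ and $\xi,\phi\in\mathbb R$. Then $(M-lN)q$ and $(M+lN)q$ are orthogonal, and*

$$\|(M\mp\mu N)q\|^2=2|\mu|\,\|Mq\|\|Nq\|\,(\cosh\xi\mp\cos\theta\cos\phi). \tag{2.2}$$

*The ratio $r=\|(M-\mu N)q\|/\|(M+\mu N)q\|$ satisfies*

$$\cos(2\arctan r)=\cos\theta\,\cos d(l,\mu). \tag{2.3}$$

*In particular $r\ge\tau$, with equality for $\mu=l$.*

*Proof* We have $\|Mq\|=|l|\|Nq\|$ and $q^*N^*Mq=\frac l{|l|}\|Mq\|\|Nq\|\cos\theta$. Expanding the inner products gives the orthogonality and (2.2). Hence the left-hand side of (2.3) equals $\cos\theta\cos\phi/\cosh\xi$. By (2.1), $\cos\phi/\cosh\xi=\cos d(l,\mu)$. ∎

### 2.2 Monotonicity for normal problems

For a normal problem, write

$$UMY^{-1}=\operatorname{diag}(\alpha_1,\dots,\alpha_n),\qquad UNY^{-1}=\operatorname{diag}(\beta_1,\dots,\beta_n).$$

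Here $(\alpha_j,\beta_j)\ne(0,0)$, and the eigenvalues are $\lambda_j=\alpha_j/\beta_j$. They need not be distinct.

**Definition 2.1** The spectrum is *trivial* if it is contained in $\{0,\infty\}$, or in $\{\nu,-\nu\}$ for some $\nu\in\mathbb C\setminus\{0\}$.

For a normal problem of the first kind $N^*M=0$, so that no vector is admissible. For one of the second kind $\alpha_j=\pm\nu\beta_j$, and $l(q)$ is an eigenvalue for every admissible $q$.

Given an admissible $q$ with quotient $l$, define

$$p_j=|(Yq)_j|^2,\qquad A_j=\alpha_j-l\beta_j,\qquad B_j=\alpha_j+l\beta_j,\qquad c_j=\frac{A_j}{B_j}=c(\lambda_j,l).$$

We call $p_j$ the weights of $q$. Proposition 2.1 gives

$$\sum_jp_jA_j\overline{B_j}=0,\qquad \sum_jp_j|A_j|^2=\tau^2\sum_jp_j|B_j|^2. \tag{2.4}$$

Let $m_j=p_j|B_j|^2/\sum_ip_i|B_i|^2$, and denote averages by $\mathrm Ef(c)=\sum_{m_j>0}m_jf(c_j)$. Then

$$\mathrm Ec=0,\qquad \mathrm E|c|^2\le\tau^2, \tag{2.5}$$

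with equality if $-l$ is not an eigenvalue. Consequently,

$$d(\lambda_j,l)\le\theta\quad\text{for some } j. \tag{2.6}$$

Since $\theta<\pi/2$, this eigenvalue is finite and nonzero.

If $l$ is not an eigenvalue, the next iterate $q'=(M-lN)^{-1}(M+lN)q$ has the weights

$$p_j'=p_j/|c_j|^2. \tag{2.7}$$

**Proposition 2.2** *Assume (1.1) is normal, $q$ is admissible and $l(q)$ is not an eigenvalue. Then $q'$ is admissible and, with primes referring to $q'$,*

$$\tau'\le(\mathrm E|c|^{-2})^{-1/2}\le \mathrm E|c|\le\tau, \tag{2.8}$$

$$\cos\theta'\,\cos d(l',l)\ge\cos\theta. \tag{2.9}$$

*In particular, $\theta'\le\theta$ and $d(l',l)\le\theta$.*

*Proof* We have $(M-lN)q'=(M+lN)q\neq0$ and $\|(M+lN)q'\|^2=\|(M+lN)q\|^2\,\mathrm E|c|^{-2}$. By Jensen's inequality and (2.5),

$$\frac{\|(M-lN)q'\|}{\|(M+lN)q'\|}=(\mathrm E|c|^{-2})^{-1/2}\le \mathrm E|c|\le\tau<1 .$$

This ratio would equal one if $q'$ were not admissible. Now apply Proposition 2.1 to $q'$ with $\mu=l$. ∎

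Thus an iteration started from an admissible vector can stop only by finding an exact eigenvalue.

## 3 Cubic convergence of the optimal quotient iteration

### 3.1 Region of convergence and the asymptotic constant

Assume the spectrum is nontrivial. For an eigenvalue $\lambda\notin\{0,\infty\}$, define

$$\Gamma=\min_{\lambda_j\ne\lambda}d(\lambda_j,\lambda)\in(0,\pi),\qquad \gamma=\tan\frac\Gamma2 .$$

If only one point of the spectrum attains the minimum, it is called the unique nearest neighbour of $\lambda$.

**Theorem 3.1** *Assume (1.1) is normal with nontrivial spectrum. Let $\lambda\notin\{0,\infty\}$ be an eigenvalue of any multiplicity, and let $q_0$ be admissible with $d(\lambda,l_0)\le\theta_0<\Gamma/3$. Unless the iteration terminates at $\lambda$, the vectors $q_k$ converge to an eigenvector of $\lambda$, $\tau_k\to0$, $|l_k-\lambda|=O(\tau_k^2)$, and*

$$\limsup_{k\to\infty}\frac{\tau_{k+1}}{\tau_k^3}\le\frac1{\gamma^2}. \tag{3.1}$$

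*If, moreover, $\lambda$ has a unique nearest neighbour $\mu$ and every $q_k$ has a nonzero component in the eigenspace of $\mu$, then $\tau_{k+1}/\tau_k^3\to\gamma^{-2}$.*

*Proof* We first show that $d(\lambda,l_k)\le\theta_k$ for all $k$. Suppose this holds for $k$, and use (2.6) to choose $\lambda_j$ with $d(\lambda_j,l_{k+1})\le\theta_{k+1}$. By Proposition 2.2,

$$d(\lambda_j,\lambda)\le d(\lambda_j,l_{k+1})+d(l_{k+1},l_k)+d(l_k,\lambda)\le3\theta_0<\Gamma .$$

Hence $\lambda_j=\lambda$, which completes the induction. At step $k$, every $\lambda_j\ne\lambda$ therefore satisfies

$$|c_j|\ge g_k:=\tan\frac{\Gamma-\theta_k}2>\tan\theta_k\ge2\tau_k .$$

In particular, termination is possible only at $\lambda$. Assume it does not occur, so that $\tau_k>0$ for all $k$.

Let $h_k=|c(\lambda,l_k)|$, and let $m(\lambda)$ be the sum of those $m_j$ for which $\lambda_j=\lambda$. From (2.5) we obtain

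$$1-m(\lambda)\le\frac{\tau_k^2}{g_k^2},\qquad m(\lambda)h_k\le\sum_{\lambda_j\ne\lambda,\ m_j>0}m_j|c_j|\le\frac{\tau_k^2}{g_k}.$$

Thus

$$\frac{h_k}{g_k}\le\frac{\tau_k^2}{g_k^2-\tau_k^2}\le\frac13. \tag{3.2}$$

Split $q_k=v_k+w_k$, with $v_k\in\ker(M-\lambda N)$ and $w_k$ in the sum of the other eigenspaces. Each $v_k$ is a nonzero multiple of $v_0\neq0$. Put

$$\rho_k=\frac{\|(M-\lambda N)w_k\|}{2\|Mv_k\|}.$$

This is bounded above and below by positive constant multiples of $\|w_k\|/\|v_k\|$. By (2.7) and (3.2),

$$\rho_{k+1}\le\frac{\tau_k^2}{g_k^2-\tau_k^2}\,\rho_k\le\frac{\rho_k}3. \tag{3.3}$$

So $q_k$ converges to $v_0$. Normality gives $\|(M+\lambda N)q_k\|\ge2\|Mv_k\|$, whence $\tau_k\le\rho_k$ by Proposition 2.1. Therefore $\tau_k\to0$ and $g_k\to\gamma$, and (3.2) yields $|l_k-\lambda|=O(\tau_k^2)=O(\rho_k^2)$. It follows that

$$\tau_k=\frac{\|(M-l_kN)q_k\|}{\|(M+l_kN)q_k\|}=\rho_k(1+o(1)),$$

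and (3.1) follows from (3.3).

For the last claim, note that $|c(\mu,l_k)|\to\gamma$, whereas $|c_j|$ has a larger, possibly infinite, limit when $\lambda_j\notin\{\lambda,\mu\}$. By (2.7), the weights of the latter eigenvalues become negligible compared with the total weight of $\mu$. All $A_j$ and $B_j$ stay bounded. Those belonging to $\mu$ have nonzero limits, because $\mu\ne\pm\lambda$. Since $m(\lambda)\to1$, the two relations (2.4) give

$$h_k\sim m(\mu)\gamma,\qquad \tau_k^2\sim m(\mu)\gamma^2 .$$

Hence $\rho_{k+1}/\rho_k\sim h_k/\gamma\sim\tau_k^2/\gamma^2$. ∎

Together with $\tau_k\le\rho_k$, the inequality (3.3) contains [6, Theorem 3.1].

*Example 3.1* Let $N=I$, let $M$ be Hermitian, and put $t_k=\|w_k\|/\|v_k\|$. Under the assumptions of the last claim, $\rho_k\sim t_k|\mu-\lambda|/(2|\lambda|)$. Therefore

$$\lim_{k\to\infty}\frac{t_{k+1}}{t_k^3}=\left|\frac{\lambda+\mu}{2\lambda}\right|^2 .$$

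For the Rayleigh quotient iteration the corresponding limit is generically one [11, Section 4.7]. So optimal quotients have the smaller constant at a dominant eigenvalue, in agreement with the experiment in [6, Example 3.2]. They have the larger constant at the smallest eigenvalue of a positive definite matrix.

### 3.2 Arbitrary admissible starting vectors

The quotients converge even when the vectors do not.

**Theorem 3.2** *Assume (1.1) is normal with nontrivial spectrum, $q_0$ is admissible, and the iteration does not terminate. Let $\theta_\infty=\lim\theta_k$. If $\theta_\infty=0$, then Theorem 3.1 applies from some step on. If $\theta_\infty>0$, then $l_k$ converges to a point $l_*$ with $d(\lambda_j,l_*)=\theta_\infty$ for at least two distinct eigenvalues.*

*Proof* The first claim follows from (2.6). Let $\theta_\infty>0$ and $\tau_\infty=\tan(\theta_\infty/2)$. For $\lambda\notin\{0,\infty\}$ and $\theta<\pi/2$, (2.1) shows that $\{\mu:d(\lambda,\mu)\le\theta\}$ is the closed disk with centre $\lambda/\cos\theta$ and radius $|\lambda|\tan\theta$. By (2.6), the $l_k$ thus stay in a compact subset of $\mathbb C\setminus\{0\}$. By (2.9), $l_{k+1}-l_k\to0$.

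At step $k$, (2.5) and (2.8) give

$$\mathrm E\Big(\frac{|c|}{\tau_\infty}-\frac{\tau_\infty}{|c|}\Big)^2\le\frac{\tau_k^2}{\tau_\infty^2}+\frac{\tau_\infty^2}{\tau_{k+1}^2}-2\longrightarrow0 .$$

Let $l_*$ be a limit point. Pass to a subsequence along which $l_k\to l_*$ and $m_j\to m_j^*$ for every $j$. If $m_j^*>0$, then $|c(\lambda_j,l_*)|=\tau_\infty$. If $m_j^*=0$, the $j$th term of $\mathrm Ec$ has modulus at most $\sqrt{m_j}\,\tau_k$ and tends to zero. Hence $\sum_{m_j^*>0}m_j^*c(\lambda_j,l_*)=0$, and this sum must involve two distinct eigenvalues.

Every limit point therefore lies on two of the circles $d(\lambda_j,\cdot)=\theta_\infty$ with different centres. So there are finitely many limit points. Since $l_{k+1}-l_k\to0$, there is only one. ∎

### 3.3 Necessity of normality

**Proposition 3.1** *Assume $M$ and $N$ are invertible, $N^{-1}M$ is diagonalizable, and the spectrum is nontrivial. If (1.1) is not normal, there are an eigenvector $v$ and a vector $w$ with the following property. As $t\to0$ through nonzero real values, one step from $v+tw$ yields a vector whose angle with the eigenspace containing $v$ has exact order $t^2$.*

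*Proof* If $MN^{-1}=U^*DU$ with $U$ unitary and $D$ diagonal, then $Y=UN$ makes (1.1) normal. So the eigenspaces of $MN^{-1}$ are not mutually orthogonal. Hence there is an eigenpair $(\lambda,v)$ of (1.1) such that $Nv$ is not orthogonal to $N\mathscr W=(M-\lambda N)\mathscr W$, where $\mathscr W$ is the sum of the other eigenspaces. Thus the functional

$$\varphi(w)=\frac{(Nv)^*(M-\lambda N)w}{\|Nv\|^2}$$

does not vanish identically on $\mathscr W$. Neither does $M+\lambda N$, since the spectrum is nontrivial. Choose $w\in\mathscr W$ outside both kernels.

For $q=v+tw$ we have $l=\lambda+O(t)$, and the orthogonality in Proposition 2.1 gives $l-\lambda=t\varphi(w)+O(t^2)$. The next iterate is a multiple of

$$v+t\,\frac{\lambda-l}{\lambda+l}\,(M-lN)^{-1}(M+lN)w=v-t^2\,\frac{\varphi(w)}{2\lambda}\,\tilde w+O(t^3).$$

Here $\tilde w\in\mathscr W$ solves $(M-\lambda N)\tilde w=(M+\lambda N)w$, so that $\tilde w\neq0$. ∎

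## 4 Convergence from almost every starting vector

Throughout this section (1.1) is normal with nontrivial spectrum. We must show that the case $\theta_\infty>0$ of Theorem 3.2 has measure zero.

### 4.1 Injectivity and expansion of volume

The quantities $l$, $\theta$ and $\tau$ depend on $q$ only through its weights. Regard them as functions of

$$u=(\log p_1,\dots,\log p_n)\in\mathbb R^n .$$

Let $\Omega$ be the open set of admissible $u$ for which neither $l$ nor $-l$ is an eigenvalue. By (2.7), one step of the iteration is the smooth map

$$T:\Omega\to\mathbb R^n,\qquad T(u)_j=u_j-\log|c(\lambda_j,l(u))|^2 .$$

Its injectivity rests on a scalar inequality.

**Proposition 4.1** *Let $(\alpha,\beta)\in\mathbb C^2\setminus\{0\}$ and $\mu_1,\mu_2\in\mathbb C\setminus\{0\}$. Set*

$$a_i=\frac{|\alpha-\mu_i\beta|^2}{|\mu_i|},\qquad b_i=\frac{|\alpha+\mu_i\beta|^2}{|\mu_i|},\qquad K=\cosh\log\Big|\frac{\mu_1}{\mu_2}\Big| .$$

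*If $b_1,b_2>0$, then*

$$\frac{a_1}{b_1}(a_2-Ka_1)+\frac{a_2}{b_2}(a_1-Ka_2)\le0. \tag{4.1}$$

*Proof* If $\alpha\beta=0$, then $a_i=b_i$ and the left-hand side is $(1-K)(a_1+a_2)\le0$.

Otherwise let $x_i=\log|\mu_i\beta/\alpha|$, $H_i=\cosh x_i$ and $G_i=\cos\arg(\mu_i\beta/\alpha)$. After division by the common factor $2|\alpha\beta|$, we have $a_i=H_i-G_i$ and $b_i=H_i+G_i$. Since $K=\cosh(x_1-x_2)$, we have $(K-H_1H_2)^2=(H_1^2-1)(H_2^2-1)$, that is,

$$2KH_1H_2-H_1^2-H_2^2=K^2-1 .$$

Consequently,

$$\Delta:=K(a_1b_2+a_2b_1)-a_1b_1-a_2b_2=(K-1)(K+1-2G_1G_2)+(G_1-G_2)^2\ge0 .$$

By symmetry we may assume $a_1\ge a_2$. Then

$$K(a_1^2b_2+a_2^2b_1)-a_1a_2(b_1+b_2)=a_2\Delta+b_2(a_1-a_2)(Ka_1-a_2)\ge0 .$$

Division by $b_1b_2$ gives (4.1). ∎

**Theorem 4.1** *Assume (1.1) is normal with nontrivial spectrum. Then $T$ is injective on $\Omega$ and*

$$\det DT=\frac{|2-\mathrm Ec^2|^2-|\mathrm E(c/\bar c)|^2}{1-\tau^4}\ \ge\ 1+2\cos\theta. \tag{4.2}$$

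*Equality holds if all the finite eigenvalues are real.*

*Proof* Suppose two vectors $q^{(1)}$ and $q^{(2)}$, representing points of $\Omega$, are mapped to the same weights $p'$. Let $\mu_1$ and $\mu_2$ be their quotients, and let $\phi=\arg(\mu_2/\mu_1)$.

Apply (4.1) to $(\alpha_j,\beta_j)$, multiply by $p'_j$ and sum over $j$. By (2.7), $p_j'a_i/b_i$ is the $j$th weight of $q^{(i)}$. So the first term of (4.1) sums to

$$\frac{\|(M-\mu_2N)q^{(1)}\|^2}{|\mu_2|}-K\,\frac{\|(M-\mu_1N)q^{(1)}\|^2}{|\mu_1|}.$$

By (2.2), this equals $2\|Mq^{(1)}\|\|Nq^{(1)}\|\cos\theta(q^{(1)})\,(K-\cos\phi)$. The second term likewise sums to a positive multiple of $K-\cos\phi$. Hence $K\le\cos\phi$, which forces $\mu_1=\mu_2$. By (2.7), the two vectors then have the same weights. This proves injectivity.

For the determinant, let a dot denote differentiation in a direction $\dot u\in\mathbb R^n$, and put $\zeta=\dot l/(2l)$. Then $\dot A_j=(A_j-B_j)\zeta$ and $\dot B_j=(B_j-A_j)\zeta$. It follows that $\dot c_j/c_j=(c_j-c_j^{-1})\zeta$, and so

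$$(DT\,\dot u)_j=\dot u_j+2\operatorname{Re}\big((c_j^{-1}-c_j)\zeta\big).$$

Differentiating the first relation in (2.4), and simplifying with both relations, gives

$$\zeta+\tau^2\bar\zeta=\sum_jm_jc_j\dot u_j. \tag{4.3}$$

Define real linear maps $L:\mathbb C\to\mathbb C$, $V:\mathbb R^n\to\mathbb C$ and $W:\mathbb C\to\mathbb R^n$ by

$$L\zeta=\zeta+\tau^2\bar\zeta,\qquad V\dot u=\sum_jm_jc_j\dot u_j,\qquad (W\zeta)_j=2\operatorname{Re}\big((c_j^{-1}-c_j)\zeta\big).$$

Then $DT=I+WL^{-1}V$. By Sylvester's determinant identity, $\det DT=\det(L+VW)/\det L$. Since $\mathrm E|c|^2=\tau^2$ on $\Omega$,

$$(L+VW)\zeta=(2-\mathrm Ec^2)\,\zeta+\mathrm E(c/\bar c)\,\bar\zeta .$$

The real determinant of $\zeta\mapsto a\zeta+b\bar\zeta$ is $|a|^2-|b|^2$, which gives the formula in (4.2).

Finally, $|\mathrm Ec^2|\le\tau^2$ and $|\mathrm E(c/\bar c)|\le1$, so

$$\det DT\ge\frac{(2-\tau^2)^2-1}{1-\tau^4}=\frac{3-\tau^2}{1+\tau^2}=1+2\cos\theta .$$

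If the finite eigenvalues are real, then $l$ and all the $c_j$ are real, and equality holds. ∎

Denote Lebesgue measure by $\operatorname{vol}$.

**Corollary 4.1** *For every measurable $F\subset\Omega$,*

$$\operatorname{vol}T(F)\ge\int_F(1+2\cos\theta)\,du. \tag{4.4}$$

*The set $\Omega_\infty$ of points whose whole orbit lies in $\Omega$ has full measure in $\mathbb R^n$.*

*Proof* The inequality follows from Theorem 4.1 by a change of variables.

By (2.4), the weights of a point outside $\Omega$ satisfy either $\sum_jp_j\alpha_j\overline{\beta_j}=0$ or

$$\sum_jp_j(\alpha_j-\nu\beta_j)\overline{(\alpha_j+\nu\beta_j)}=0,$$

where $\nu$ or $-\nu$ is a finite nonzero eigenvalue. Because the spectrum is nontrivial, each of these finitely many linear equations has a nonzero coefficient. Hence $\mathbb R^n\setminus\Omega$ is a null set. By (4.4), so are its successive preimages under $T$. ∎

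### 4.2 Long steps

A step $T(u)-u$ is long only when $l$ is close to one of the points $\pm\lambda_j$. Unless the step produces a small angle, this happens on a set of small volume.

**Proposition 4.2** *Let $0<\eta\le\frac12$ and $\varepsilon>0$, and let $Q\subset\mathbb R^n$ be a cube with edges of length $R$ parallel to the axes. Let $Z$ consist of those $u\in Q\cap\Omega$ for which $\tau(T(u))\ge\varepsilon$ and $|c_j|\notin[\eta,1/\eta]$ for some $j$. Then*

$$\operatorname{vol}Z\le24\,n^3R^{n-1}\eta/\varepsilon .$$

*Proof* Let $u\in Z$ and $|c_j|\notin[\eta,1/\eta]$. Then $\lambda_j\notin\{0,\infty\}$ and $l/\lambda_j=(1-c_j)/(1+c_j)$. For $|z|\le\eta$ we have $|\log\frac{1-z}{1+z}|\le2\operatorname{artanh}\eta\le3\eta$. Taking $z=c_j$ or $z=1/c_j$ shows that $l$ lies in one of at most $2n$ sets

$$S_\nu=\{\nu e^{x+iy}:x,y\in[-3\eta,3\eta]\},$$

where $\nu$ or $-\nu$ is a finite nonzero eigenvalue.

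By (2.8), $\mathrm E|c|\ge\varepsilon$. So $m_s|c_s|\ge\varepsilon/n$ for some index $s$. With $\partial_s=\partial/\partial u_s$, (4.3) then gives

$$|\partial_sl/l|\ge\varepsilon/n. \tag{4.5}$$

Fix $\nu$, $s$ and a line parallel to the $s$th axis. On this line $|l|^2$ is a quotient of two positive affine functions of $p_s$, so $\log|l|$ is monotone. The number $q^*N^*Mq$ is also affine in $p_s$. Where it is nonzero, its argument $\arg l$ is therefore either locally constant or strictly monotone with total variation at most $\pi$.

Hence each of $|\partial_s\log|l||$ and $|\partial_s\arg l|$ has integral at most $6\eta$ over the part of the line where $l\in S_\nu$. The subset on which (4.5) also holds thus has length at most $12\eta n/\varepsilon$. Apply Fubini's theorem and sum over the at most $2n^2$ pairs $(\nu,s)$. ∎

### 4.3 The global convergence theorem

**Theorem 4.2** *Assume (1.1) is normal with nontrivial spectrum.*

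*(a) For almost every $q_0\in\mathbb C^n$, the iteration (1.2) is defined for all $k$. The quotients converge to an eigenvalue $\lambda\notin\{0,\infty\}$, the vectors converge to a corresponding eigenvector, and (3.1) holds. If $\lambda$ has a unique nearest neighbour, then $\tau_{k+1}/\tau_k^3\to\gamma^{-2}$.*

*(b) The starting vectors from which the iteration neither terminates nor converges to an eigenpair lie in a closed set of measure zero.*

*(c) Let $q_0$ be uniformly distributed on the unit sphere of $\mathbb C^n$, and let $\kappa=\|Y\|\|Y^{-1}\|$. Then (1.3) holds for all $\omega,\varepsilon\in(0,1]$ and $k\ge1$.*

*Proof* We start with (c). Set

$$\eta=\frac{\varepsilon\,3^{-k}}{24n^3},\qquad R=1+4k\log\frac1\eta .$$

Let $Q_0\subset\mathbb R^n$ be a unit cube with edges parallel to the axes, and let $Q$ be the concentric cube with edges of length $R$. Consider

$$F=\{u\in Q_0\cap\Omega_\infty:\ \cos\theta(u)\ge\omega,\ \ \tau(T^ku)\ge\varepsilon\}.$$

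Call a step long if $|c_j|\notin[\eta,1/\eta]$ for some $j$. Any other step changes each coordinate by at most $2\log(1/\eta)$. For $0\le i<k$, let $F_i$ consist of the points of $F$ whose first long step is the one taken from $T^iu$. Let $F_k$ be the rest of $F$. Then $T^i(F_i)\subset Q$ for all $i\le k$.

For $i<k$ and $u\in F_i$, monotonicity gives $\tau(T^{i+1}u)\ge\varepsilon$. So $T^i(F_i)$ lies in the set $Z$ of Proposition 4.2. By (4.4),

$$\operatorname{vol}F_i\le\operatorname{vol}Z\le3^{-k}R^{n-1}.$$

Along orbits from $F$ we have $\cos\theta\ge\omega$, again by monotonicity. Applying (4.4) $k$ times gives

$$(1+2\omega)^k\operatorname{vol}F_k\le\operatorname{vol}Q=R^n .$$

Since $k\le R$ and $1+2\omega\le3$, adding these estimates yields

$$\operatorname{vol}F\le2R^n(1+2\omega)^{-k}. \tag{4.6}$$

With $\Lambda=\log(2n/\varepsilon)\ge\log4$, we have $\log(1/\eta)\le(k+1)\log3+3\Lambda\le4.6\,k\Lambda$. Hence $R\le20k^2\Lambda$.

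It remains to convert volume into probability. The event in (1.3) is invariant under scaling, so we may take $q_0$ to be uniform in the unit ball. Rescale $Y$ so that $\|Y\|=1$. Then $Yq_0$ lies in the unit ball and has density at most

$$n!\,\pi^{-n}|\det Y|^{-2}\le n!\,\pi^{-n}\kappa^{2n}.$$

Using polar coordinates in each entry, we find that $u$ has a density supported in $(-\infty,0]^n$ and bounded by $n!\,\kappa^{2n}e^{u_1+\dots+u_n}$. Tile this orthant with unit lattice cubes and apply (4.6) to each. By Corollary 4.1, the probability in (1.3) is at most

$$n!\,\kappa^{2n}(1-e^{-1})^{-n}\cdot2\,(20k^2\Lambda)^n(1+2\omega)^{-k}.$$

As $2\,n!\le n^n$ and $20/(1-e^{-1})<32$, this proves (c).

For (a), let $k\to\infty$ in (1.3). The starting vectors with $\cos\theta_0\ge\omega$ and $\inf_k\tau_k\ge\varepsilon$ form a null set. Take the union over $\omega,\varepsilon\in\{1,\frac12,\frac13,\dots\}$. Together with Corollary 4.1, this shows that for almost every $q_0$ the orbit stays in $\Omega$ and $\theta_k\to0$. All weights along such an orbit are positive. Theorems 3.2 and 3.1 now give (a).

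For (b), take $q_0$ as in (a). Choose $k$ so that $3\theta_k$ is smaller than the number $\Gamma$ of every finite nonzero eigenvalue. By continuity, the first $k$ steps are defined and the same inequality holds for all starting vectors near $q_0$. By (2.6) and Theorem 3.1, the iteration terminates or converges for all of them. The union of these neighbourhoods is open and has full measure. ∎

**Corollary 4.2** *In the setting of Theorem 4.2(c), let $\delta\in(0,1)$. The probability that $\cos\theta_0\ge\omega$ and $\tau_k\ge\varepsilon$ is at most $\delta$ once*

$$k\ge\frac2\omega\left(n\log\frac{512\,n^3\kappa^2\log(2n/\varepsilon)}{\omega^2}+\log\frac1\delta\right).$$

*Proof* Insert $1+2\omega\ge e^\omega$ and $k^2\le(4n/\omega)^2e^{\omega k/(2n)}$ into (1.3). ∎

The number $\cos\theta_0$ is available before any linear system is solved. If the spectrum lies in an interval $[a,b]\subset(0,\infty)$, the Kantorovich inequality for $MN^{-1}$ gives $\cos\theta_0\ge2\sqrt{ab}/(a+b)$ for every start; see [5]. For a normal $M$ and $N=I$ one can take $\kappa=1$.

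If $Y$ can be chosen real, as for a real symmetric $M$ and $N=I$, then (a) also holds for almost every real $q_0$. Indeed, by (4.6) the exceptional values of $u$ form a null set, and $Yq\mapsto u$ is a diffeomorphism on each open orthant of $\mathbb R^n$.

The iteration [8, Algorithm 1], with a fixed shift $\mu$ and an inner product given by a positive definite $P$, is (1.2) for the pair $P^{1/2}(M-\mu N)$ and $P^{1/2}N$. It is therefore covered whenever this pair is normal with nontrivial spectrum.

## 5 Sharpness of the estimates

The following example shows that admissible starting vectors can fail, that the base in (1.3) is optimal, and that the factor $1/\omega$ in Corollary 4.2 is needed.

*Example 5.1* Given $\omega\in(0,1)$, choose $t\in(0,1)$ with $\omega=2t/(1+t^2)$. Let $M=\operatorname{diag}(1,t)$ and $N=\operatorname{diag}(t,1)$, so that $\kappa=1$. For positive weights we have $t<l<1/t$, and hence $\Omega=\mathbb R^2$. With $s=u_1-u_2$,

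$$\tan\theta=\frac{1-t^2}{2t\cosh(s/2)} .$$

Thus $\cos\theta\ge\omega$ everywhere, with equality at $s=0$.

The map $T$ commutes with adding the same constant to both coordinates. It therefore induces a map $s\mapsto f(s)$, and by Theorem 4.1

$$f'(s)=\det DT=1+2\cos\theta .$$

At $s=0$ we have $l=1$ and $c_1=-c_2$. Hence $f(0)=0$, and the iteration alternates forever between the directions $[1\ \ 1]^T$ and $[1\ \ {-1}]^T$.

Put $J=1+2\omega$. Since $f'$ is smooth, even and bounded, $|f(s)|\le J|s|(1+Cs^2)$ for some constant $C$. Choose $\sigma>0$ with $\exp(4C\sigma^2/(J^2-1))\le2$. If $|s_0|\le\sigma J^{-k}$, induction gives

$$|s_i|\le J^i|s_0|\exp\Big(C\sum_{j<i}s_j^2\Big)\le2\sigma J^{i-k}\qquad(0\le i\le k).$$

Fix a positive $\varepsilon<(1-t)/(1+t)$, the latter being the value of $\tau$ at $s=0$. For $\sigma$ small enough, $|s_k|\le2\sigma$ implies $\tau_k\ge\varepsilon$. For a uniform starting vector, $s_0$ has the density $e^s/(1+e^s)^2$. Consequently,

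$$\mathbb P(\cos\theta_0\ge\omega\ \text{ and }\ \tau_k\ge\varepsilon)\ge C'(1+2\omega)^{-k}$$

with $C'>0$ independent of $k$. So the base in (1.3) cannot be increased.

Finally, let $\omega\le\frac13$. For $|s|\le1$ we have $\cos\theta\le\omega\cosh\frac12\le\frac32\omega$. On this interval, therefore, $f'\le1+3\omega$ and $\tau>\frac12$. The event $|s_0|\le\frac12$ has a positive probability independent of $\omega$, and on it $\tau_k>\frac12$ for all $k\le(\log2)/(3\omega)$.

## Conclusions

For normal eigenvalue problems with nontrivial spectrum, the optimal quotient iteration converges to an eigenpair from almost every starting vector, whatever the multiplicities. The convergence is ultimately cubic, with a constant governed by the relative gap. The bound on the probability of a long initial phase involves no gap, and its exponential rate in terms of the initial angle is optimal.

The analysis assumes exact inversion and does not cover the dynamically preconditioned or inexact variants in [6]. We do not know whether the dependence on $n$ in Corollary 4.2 is optimal.

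## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. **11**, 1–16 (1959)
2. Banks, J., Garza-Vargas, J., Srivastava, N.: Global convergence of Hessenberg shifted QR I: exact arithmetic. arXiv:2111.07976
3. Batterson, S., Smillie, J.: The dynamics of Rayleigh quotient iteration. SIAM J. Numer. Anal. **26**, 624–636 (1989)
4. Batterson, S., Smillie, J.: Rayleigh quotient iteration for nonsymmetric matrices. Math. Comp. **55**, 169–178 (1990)
5. Gustafson, K.E., Rao, D.K.M.: Numerical Range. Springer, New York (1997)
6. Huhtanen, M., Kotila, V.: Optimal quotients for solving large eigenvalue problems. BIT **59**, 125–154 (2019)
7. Huhtanen, M., Kotila, V.: Field of optimal quotients and Hermitianity. Linear Algebra Appl. **563**, 527–547 (2019)
8. Huhtanen, M., Kotila, V., Uusitalo, P.: Fastest quotient iteration with variational principles for self-adjoint eigenvalue problems. arXiv:2409.14790
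9. Huhtanen, M., Nevanlinna, O.: Gradients of quotients and eigenvalue problems. arXiv:2211.06051
10. Parlett, B.N.: The Rayleigh quotient iteration and some generalizations for nonnormal matrices. Math. Comp. **28**, 679–693 (1974)
11. Parlett, B.N.: The Symmetric Eigenvalue Problem. Classics in Applied Mathematics 20, SIAM, Philadelphia (1997)
12. Parlett, B.N., Kahan, W.: On the convergence of a practical QR algorithm. In: Information Processing 68, vol. 1, pp. 114–118. North-Holland, Amsterdam (1969)
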